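# The Critical Amount of Side-information in Subgraph Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Belief Propagation (BP) for finding a hidden community of $\kappa n$ nodes in a sparse random graph, given a set of possibly unreliable cues. Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan showed that, for a fixed fraction of cues, the error of BP vanishes if first the degree tends to infinity and then $\kappa\to0$. We strengthen this in three ways. We find the optimal error exponent in every joint limit of growing degree and vanishing $\kappa$, and show that BP attains it. We prove that for small $\kappa$, BP is exactly Bayes-optimal at every degree. Finally, at a fixed degree below the $1/e$ barrier, we determine the critical fraction of cues, which is asymptotic to $c\,\kappa^{s}/\log^2(1/\kappa)$, and we identify both $s\in(0,1)$ and $c$. Above this fraction BP is Bayes-optimal. Below it every local algorithm misses almost the whole community.

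## 1 Introduction

### 1.1 Problem Motivation

A search for a small, densely connected group in a network often starts from a few suspected members, called cues. BP combines the cues with the graph in linear time per iteration. Existing guarantees for this problem need the average degree to diverge as the community becomes small. They do not say whether a more expensive method would do better at a given degree, or how many cues are needed there. This paper addresses both questions.

### 1.2 Previous works

In the model $G(K,n,p,q)$, two nodes are joined with probability $p$ if both lie in a hidden set of size $K$, and with probability $q<p$ otherwise. The signal-to-noise ratio is
$$\lambda=\frac{K^2(p-q)^2}{(n-K)q}.$$
Montanari [2] and Hajek, Wu and Xu [3] identified $\lambda=1/e$ as the threshold for local algorithms without side-information, for small communities and large degrees.

Our starting point is the work of Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan [1]. They take $K=\kappa n$, $p=a/n$, $q=b/n$, and about $\alpha K$ cues, each correct with probability $\beta$. Their Theorems 1 and 2 bound the error of BP, after $n\to\infty$ and then $b\to\infty$, by
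$$O(\kappa^{-1/2})\exp\Big(-\alpha\beta^2\,\frac{\lambda(1-\kappa)}{8\kappa}\Big).\tag{1}$$
Saad and Nosratinia [4] later found the BP threshold for side-information with bounded likelihood ratios, and gave sufficient conditions for unbounded ones. Like [3], they assume that $p/q$ is bounded. At fixed $\lambda$ this forces the degree to be at least of order $\kappa^{-2}$.

For symmetric communities, optimality of BP with side-information was studied in [5, 6, 7]. Our uniqueness criterion adapts the Bhattacharyya contraction argument of Abbe, Cornacchia, Gu and Polyanskiy [6]. Kanade, Mossel and Schramm [8] showed that a few revealed labels can help by percolation when there are many communities.

Our threshold proof leads to the stationary form of a coalescence equation that Derrida and Retaux [9] introduced for depinning. Chen, Dagard, Derrida and Shi [10] observed that its stationary solutions are Bessel functions. The exponential tilting and the random series in Section 5 are classical tools of Kesten and Goldie [11].

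### 1.3 Summary of Results

All results cover both perfect and imperfect cues.

1. **Error exponent (Theorem 1).** We give an error bound valid at every finite degree. Its exponent is optimal among all estimators whenever $\kappa\to0$ and $b\to\infty$, at any relative speed. In the regime of (1), it removes the factor $\alpha\beta^2$.
2. **Optimality (Theorem 2).** For $\kappa$ below a constant that does not depend on $b$, BP computes the true posterior marginals.
3. **Critical number of cues (Theorem 3).** This is the main result. Fix $b$ and $d=\kappa(a-b)>1$ with $d^2/b<1/e$. As $\kappa\to0$, there is a sharp threshold at $\alpha_c=c\,\kappa^s/\log^2(1/\kappa)$ between failure of all local algorithms and exact optimality of BP.

The bound (1) tends to zero as soon as $\alpha\gg\kappa\log(1/\kappa)$. Since $s<1$, this large-degree estimate understates the number of cues needed at a fixed degree by a power of $\kappa$.

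### 1.4 Organization

Section 2 defines the model and Section 3 the algorithm. Section 4 proves Theorems 1 and 2. Section 5 presents Theorem 3, and Section 6 lists open questions. The longer proofs are in the appendices.

### 1.5 Notation and Nomenclature

The set of neighbours of $i$ is $\delta i$, the symbol $\triangle$ denotes symmetric difference, and $x_+=\max(x,0)$. For a measure $W$ we write $W(f)=\int f\,\mathrm dW$ and $|W|=W(1)$. Convolution is denoted by $*$. We write $x\gtrsim y$ if $x$ is at least $y$ times a positive constant independent of $\kappa$. Finally, $J_0,J_1$ are the Bessel functions of the first kind, and $j_0$ is the first positive zero of $J_0$.

## 2 Model and Problem Definition

Let $G\sim G(K,n,a/n,b/n)$ with $K=\kappa n$, $\kappa\le1/4$ and $a>b>0$. The hidden set $S$ is uniform among sets of size $K$, and $\sigma_i=\mathbf 1(i\in S)$. Put
$$d=\kappa(a-b),\qquad \epsilon=\frac db,\qquad r=\frac ab-1=\frac\epsilon\kappa,\qquad \lambda_0=\frac{d^2}{b}=(1-\kappa)\lambda .$$

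Let $\alpha\in(0,1)$ and $\beta\in(0,1]$. Given $S$ and $G$, the cue indicators $c_i\in\{0,1\}$ are independent. Write $\phi_j=\mathbb P(c_i=j\mid\sigma_i=1)$ and $\chi_j=\mathbb P(c_i=j\mid\sigma_i=0)$. As in [1],
$$\phi_1=\alpha\beta,\qquad \chi_1=\frac{\alpha\kappa(1-\beta)}{1-\kappa}.$$
Perfect side-information is the case $\beta=1$. An estimator $\widehat S$ sees $G$ and $C=\{i:c_i=1\}$, and its error is
$$\mathcal E(\widehat S)=\mathbb E|S\triangle\widehat S|/K .$$
If $|\widehat S|=K$, then $\mathcal E(\widehat S)=2-2\,\mathbb E|S\cap\widehat S|/K$. The limit $n\to\infty$ is always taken first.

The *$t$-type* of a node is the isomorphism class of its rooted ball of radius $t$, marked with the cue indicators at distance less than $t$. An estimator is *$t$-local* if it is a possibly randomized function of the list of the $t$-types of all nodes. This includes ranking the nodes by any score computed from their types.

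## 3 Belief Propagation Algorithm for Detection with Side-information

The following is Algorithm 2 of [1], written in terms of probabilities. For $\beta=1$ it is their Algorithm 1, up to initialization.

> **Algorithm 1.**
> 1. Set $\pi^0_{i\to j}=\kappa$ on every directed edge.
> 2. Update the messages by
> $$\pi^{t+1}_{i\to j}=\frac{\kappa\phi_{c_i}M}{\kappa\phi_{c_i}M+(1-\kappa)\chi_{c_i}},\qquad M=e^{-d}\prod_{l\in\delta i\setminus j}(1+r\pi^t_{l\to i}).\tag{2}$$
> 3. Compute the beliefs $\pi_i^{t+1}$ by the same rule, with the product over all of $\delta i$.
> 4. Output a set $\widehat S^t$ of $K$ nodes with the largest beliefs $\pi_i^t$.

We call BP *Bayes-optimal* if
$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb E\big(\pi_i^t-\mathbb P(\sigma_i=1\mid G,C)\big)^2=0 .$$
The conditional mean of $|S\triangle\widehat S|$ is affine in the posterior marginals, with coefficients $\pm1$. So in this case $\widehat S^t$ asymptotically has the least error among all estimators of size $K$, whatever their running time.

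Consider the following Galton–Watson (G-W) tree. The root has label 1 with probability $\kappa$. Each node has $\mathrm{Poi}((1-\kappa)b)$ children of label 0. It has $\mathrm{Poi}(\kappa a)$ children of label 1 if its own label is 1, and $\mathrm{Poi}(\kappa b)$ otherwise. Cues are drawn as above. We write $\mathbb P_1,\mathbb E_1$ for conditioning on root label 1.

Let $\pi^t$ be the posterior probability of root label 1 given the $t$-type of the root. Let $\bar\pi^t$ be this posterior when the labels at depth $t$ are also given.

Both are computed by (2), started from $\kappa$ and from the true labels respectively. Indeed, under root label 0 the children's subtrees are $\mathrm{Poi}(b)$ independent copies of the tree. Under root label 1 the intensity of their observed parts is multiplied by $1+r\pi$, where $\pi$ is the child's posterior. The likelihood ratio of these two Poisson processes is $M$.

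Put $e_t=\kappa^{-1}\mathbb E\min(\pi^t,1-\pi^t)$, and define $\bar e_t$ in the same way from $\bar\pi^t$.

**Lemma 1.** *Fix $t\ge1$ and let $n\to\infty$.*

*(a) $\limsup\mathcal E(\widehat S^t)\le2e_t$.*

*(b) Every estimator has $\liminf\mathcal E\ge\bar e_t$. Moreover,*
$$\limsup\mathbb E\big(\pi_i^t-\mathbb P(\sigma_i=1\mid G,C)\big)^2\le\mathbb E(\bar\pi^t)^2-\mathbb E(\pi^t)^2 .$$

*(c) Every $t$-local estimator of size $K$ has $\limsup\mathbb E|S\cap\widehat S|/K\le(\mathbb E(\pi^t)^2/\kappa)^{1/2}$.*

The proof is in Appendix A.

## 4 Asymptotic Error Analysis

Let $\mathcal M$ be the set of measures on $[0,\infty)$ with mass $b$, first moment $d$ and finite second moment. For $\eta\in\mathcal M$, let $M(\eta)=e^{-d}\prod(1+x)$, where $x$ runs over a Poisson process of intensity $\eta$. Then $M(\eta)\ge e^{-d}$ and
$$\mathbb EM(\eta)^u=\exp\int\big((1+x)^u-1-ux\big)\,\eta(\mathrm dx).\tag{3}$$
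In particular $\mathbb EM(\eta)=1$. Define
$$U_\eta(y)=\int(x-y)_+\,\eta(\mathrm dx),\qquad V_\eta(m)=\mathbb E(M(\eta)-m)_+ .$$
We write $\eta\preceq\eta'$ if $U_\eta\le U_{\eta'}$. This is the convex order, familiar as channel degradation in coding theory [12]. With $\Delta=U_{\eta'}-U_\eta$, which vanishes on $(-\infty,0]$, Taylor's formula gives
$$\eta'(g)-\eta(g)=\int_0^\infty g''(y)\Delta(y)\,\mathrm dy.\tag{4}$$
This holds when $g''$ is bounded. By monotone approximation it also holds for ordered measures on $[0,r]$ and continuous concave $g$ that is smooth on $(0,r)$.

**Lemma 2.** *Let $\eta,\eta'\in\mathcal M$ and $M_u=M((1-u)\eta+u\eta')$. Then*
$$V_{\eta'}(m)-V_\eta(m)=\int_0^1\mathbb E\big[M_u\,\Delta(m/M_u-1)\big]\,\mathrm du.\tag{5}$$
*If $g''$ is bounded on $[e^{-d},\infty)$, then*
$$\mathbb Eg(M_1)-\mathbb Eg(M_0)=\int g''\,(V_{\eta'}-V_\eta)\,\mathrm dm=\int_0^1\!\!\int\mathbb E\big[M_u^2\,g''(M_u(1+y))\big]\Delta(y)\,\mathrm dy\,\mathrm du.\tag{6}$$

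*Proof.* Expand $\mathbb E(M_u-m)_+$ according to the number of points, which is $\mathrm{Poi}(b)$ for every $u$. Termwise differentiation in $u$ gives $\int\mathbb E(M_u(1+x)-m)_+\,(\eta'-\eta)(\mathrm dx)$, which proves (5). For (6), use Taylor's formula, insert (5), and substitute $m=M_u(1+y)$. ∎

The sequence $\pi^t$ is a martingale. By the Markov property of the tree, $\bar\pi^t$ is a reverse martingale. Their limits $\pi^\infty,\bar\pi^\infty$ satisfy (2).

Let $\eta_t,\bar\eta_t\in\mathcal M$ be $b$ times the laws of $r\pi^t$ and $r\bar\pi^t$. Jensen's inequality gives $\eta_t\preceq\eta_{t+1}\preceq\eta_\infty\preceq\bar\eta_\infty$. It also shows that $\eta_t$ increases with $\alpha$, because deleting cues at random lowers $\alpha$ and preserves $\beta$.

The pair $(c_i,M)$ in (2) has density $\kappa\phi_{c_i}M+(1-\kappa)\chi_{c_i}$ with respect to counting measure times the law of $M(\eta_t)$. Hence, for $0\le y<r$,
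$$U_{\eta_{t+1}}=H^0_{\eta_t}+H^1_{\eta_t},\qquad H^j_\eta(y)=d\,\mathbb E\big((1-y/r)\phi_jM(\eta)-(1-\kappa)\chi_j\,y/\epsilon\big)_+ .\tag{7}$$
By (5), each $H^j_\eta$ is increasing in $\eta$. For $\tau\in(0,1)$, define
$$Z_t=\frac{\mathbb E[(\pi^t)^{1-\tau}(1-\pi^t)^\tau]}{\kappa^{1-\tau}(1-\kappa)^\tau}.$$
The same density gives
$$Z_{t+1}=\Big(\sum_j\phi_j^{1-\tau}\chi_j^\tau\Big)\,\mathbb EM(\eta_t)^{1-\tau},\tag{8}$$
where the sum lies in $(0,1]$. Both (7) and (8) also hold at $t=\infty$ and for the barred quantities.

**Proposition 1.** *Suppose that, for some $\tau\in(0,1)$,*
$$\Gamma:=Z_\infty\,b\,\kappa^{1-\tau}r^2(1+r)^{-1-\tau}<1.\tag{9}$$
*Then $\eta_\infty=\bar\eta_\infty$, and BP is Bayes-optimal.*

*Proof.* Let $\Delta=U_{\bar\eta_\infty}-U_{\eta_\infty}\ge0$. By (4) and the definition of $Z$,
$$Z_\infty-\bar Z_\infty=\frac{\tau(1-\tau)}{br^2\kappa^{1-\tau}(1-\kappa)^\tau}\int_0^r(y/r)^{-1-\tau}(1-y/r)^{\tau-2}\Delta(y)\,\mathrm dy .$$
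By (8), (3) and (4),
$$Z_\infty-\bar Z_\infty\le Z_\infty\log\frac{Z_\infty}{\bar Z_\infty}=Z_\infty\,\tau(1-\tau)\int_0^r(1+y)^{-1-\tau}\Delta(y)\,\mathrm dy .$$
Since $1+y\ge(1+r)y/r$, the last expression is at most $\Gamma(Z_\infty-\bar Z_\infty)$. Hence $\Delta=0$, and Lemma 1(b) applies. ∎

### 4.1 Detection Performance

Put
$$I_\tau=\kappa\big((1-\tau)a+\tau b-a^{1-\tau}b^\tau\big),\qquad I=\max_{0<\tau<1} I_\tau .$$
Thus $I$ is the Chernoff information between $\mathrm{Poi}(\kappa a)$ and $\mathrm{Poi}(\kappa b)$. We will use
$$I_{1/2}=\tfrac12\kappa b(\sqrt{1+r}-1)^2\ge D/8,\qquad D:=\frac{\kappa br^2}{1+r}=\Big(\frac\kappa{\lambda_0}+\frac1d\Big)^{-1}.\tag{10}$$

**Theorem 1.** *For all parameters, all $\tau\in(0,1)$ and all $t\ge3$,*
$$\limsup_{n\to\infty}\mathcal E(\widehat S^t)\le2\kappa^{-\tau}\exp\Big(-\big(1-\kappa^{-\tau}e^{-\alpha\beta^2I_\tau}\big)I_\tau\Big).\tag{11}$$
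*Moreover, fix $\lambda,\alpha,\beta>0$, and let $\kappa\to0$ and $b\to\infty$ in any manner. Then*
$$\limsup_{n\to\infty}\mathcal E(\widehat S^t)\le e^{-(1-o(1))I},\qquad\liminf_{n\to\infty}\,\inf_{\widehat S}\mathcal E(\widehat S)\ge e^{-(1+o(1))I}.$$

If $b\to\infty$ first, then $I\to\lambda(1-\kappa)/(8\kappa)$, which should be compared with (1).

*Proof.* The function $g(x)=1+(1-\tau)x-(1+x)^{1-\tau}$ has $g(0)=g'(0)=0$ and a decreasing second derivative. So $g(r\pi)\ge\pi^2g(r)$ for $\pi\in[0,1]$. Since $\kappa b\,g(r)=I_\tau$, equations (3) and (8) give
$$Z_{t+1}\le\exp\big(-I_\tau\,\mathbb E(\pi^t)^2/\kappa\big).\tag{12}$$
Also $e_t\le\kappa^{-\tau}Z_t$. For $t\ge1$, conditioning on the cue of the root alone gives $\mathbb E(\pi^t)^2/\kappa\ge\alpha\beta^2$. Thus $e_t\le\kappa^{-\tau}e^{-\alpha\beta^2I_\tau}$ for $t\ge2$. Now apply (12) again, using
$$\mathbb E(\pi^t)^2/\kappa=1-\mathbb E[\pi^t(1-\pi^t)]/\kappa\ge1-e_t .$$
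Together with Lemma 1(a), this proves (11).

Let $P_k,Q_k$ be the mass functions of $\mathrm{Poi}(\kappa a)$ and $\mathrm{Poi}(\kappa b)$. By Lemma 1(b), every estimator satisfies
$$\liminf_{n\to\infty}\mathcal E\ge\bar e_1\ge(1-\alpha\beta)\sum_k\min(P_k,Q_k).\tag{13}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $r$ is bounded.* By (10), $I\gtrsim1/\kappa$, so (11) with the maximizing $\tau$ gives the upper bound. For this $\tau$, the law $e^{I}P_k^{1-\tau}Q_k^\tau$ is Poisson with mean $d/\log(1+r)$. Under it, $X=\log(P_k/Q_k)$ has mean zero and variance $d\log(1+r)\le\lambda/\kappa$. The sum in (13) is therefore at least $e^{-I}\,\mathbb Ee^{-|X|}\ge e^{-I-\sqrt{\lambda/\kappa}}$.

*Case 2: $r\to\infty$.* Here $d=\sqrt{\lambda_0b}\to\infty$, and $d(1-\tau-r^{-\tau})\le I_\tau\le d$. Take $\tau=\min(\sqrt d,\sqrt{\log r})/\log r$. Then $I_\tau\sim I\sim d$. Since $1/\kappa=rd/\lambda_0$, we have $\tau\log(1/\kappa)=o(d)$, so (11) gives the upper bound. The term $k=0$ of the sum in (13) is $e^{-d(1+1/r)}$, which gives the lower bound. ∎

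By (13), no estimator has vanishing error when $b$ stays bounded. We show next that BP is nevertheless optimal there. Put $\nu(y)=\mathbb P_1(r\pi^\infty\ge y)$.

**Lemma 3.** *Let $\kappa\to0$ with $\beta$ fixed and $\alpha$ bounded away from 1, while $b$ and $d$ tend to positive finite limits.*

*(a) There is a constant $\varrho\in(0,1)$ such that the output of (2) is at least $\varrho$ times each incoming message, and*
$$\nu(\varrho y)\ge1-(1-\alpha\beta)e^{-d\nu(y)}\qquad(0<y\le r).\tag{14}$$

*(b) Suppose that $\liminf\nu(y)\ge\vartheta$ for every fixed $y$, where $(1-\vartheta)\lim d<1$. Then (9) holds eventually.*

*Proof.* (a) At a cue, the odds of the output are at least $\beta e^{-d}$. At any other node they are at least $(1-\alpha)\epsilon e^{-d}$ times each incoming message. So, for a suitable $\varrho$, the output is at least $\varrho$ at a cue and always at least $\varrho$ times each input. A root of label 1 is a cue with probability $\alpha\beta$. Independently, it has a Poisson number of children with $r\pi^\infty\ge y$, of mean at least $d\nu(y)$. This gives (14).

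(b) Let $L=(1-\kappa)\pi^\infty/(\kappa(1-\pi^\infty))$. Then $Z_\infty=\mathbb E_1L^{-\tau}$, $\mathbb E_1L^{-1}\le1$ and $L\ge r\pi^\infty/(2\epsilon)$. Hölder's inequality gives
$$Z_\infty\le(2\epsilon/y)^\tau+(1-\nu(y))^{1-\tau},$$
so $\limsup Z_\infty\le(1-\vartheta)^{1-\tau}$. Since $\Gamma\le Z_\infty d^{1-\tau}b^\tau$, a sufficiently small fixed $\tau$ works. ∎

**Theorem 2.** *For any $\lambda,\alpha,\beta>0$ there is $\kappa_0>0$ such that BP is Bayes-optimal for all $\kappa\le\kappa_0$ and all $b>0$.*

*Proof.* It suffices to show that (9) holds eventually along any sequence with $\kappa\to0$ and $d\to d_\infty\in[0,\infty]$.

If $d_\infty=0$, then $b=d^2/\lambda_0\to0$, and $\tau=1/2$ gives $\Gamma\le\sqrt{db}\to0$.

If $d_\infty=\infty$, then $D\to\infty$. With $\tau=1/2$, (10) and (12) give $\Gamma\le\lambda_0^{-1/2}D^{3/2}e^{-\alpha\beta^2D/8}\to0$.

Otherwise, let $\vartheta\in(0,1)$ solve $\vartheta=1-(1-\alpha\beta)e^{-d_\infty\vartheta}$. By concavity, the slope $d_\infty(1-\vartheta)$ of the right side at $\vartheta$ is less than 1. Iterate (14) any fixed number of times, starting from $y=r\to\infty$. This gives $\liminf\nu(y)\ge\vartheta$ for every fixed $y$, so Lemma 3(b) applies. ∎

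## 5 Vanishing Side-information

From now on, fix $\beta$, $b$ and $d$ with
$$d>1,\qquad\lambda_0=d^2/b<1/e,\tag{15}$$
and let $\kappa\to0$ with $a=b+d/\kappa$. The first condition gives the community a giant component. The second places the model below the barrier of [2].

We first define the constants in the threshold. On a G-W tree with $\mathrm{Poi}(b)$ offspring, let
$$M^{(0)}=1,\qquad M^{(t+1)}=e^{-d}\prod_{\text{children }i}\big(1+\epsilon M_i^{(t)}\big).$$
This is the recursion for $M$ in (2) in the limit $\kappa=\alpha=0$. It is a martingale, and (3) gives $\mathbb E(M^{(t+1)})^2=\exp(\lambda_0\,\mathbb E(M^{(t)})^2)$.

Let $\mu<1$ be the smaller root of $\mu=\lambda_0e^\mu$. The second moments increase to $e^\mu$, where their recursion has slope $\mu$. So $M^{(t)}$ has a limit $M_*$ with
$$\mathbb EM_*^2=e^\mu,\qquad\mathbb E(M_*-M^{(t)})^2=O(\mu^t).\tag{16}$$

The function $\psi(u)=\log(d\,\epsilon^u\,\mathbb EM_*^{1+u})$ is convex on $[0,1]$, with $\psi(0)=\log d>0$ and $\psi(1)=\log\mu<0$. Define $s\in(0,1)$ and $v>0$ by
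$$\psi(s)=0,\qquad v=-\psi'(s).$$
Let $A,A_1,A_2,\dots$ be independent, with the law given by
$$\mathbb Eg(A)=d\,\epsilon^s\,\mathbb E[M_*^{1+s}g(\epsilon M_*)].$$
Then $A\ge\epsilon e^{-d}$, $\mathbb EA^{1-s}=\mu$ and $\mathbb E\log A=-v$. So the series $R=\sum_{j\ge1}A_1\cdots A_j$ converges, and $R$ has the same law as $A(1+R)$. Put
$$\gamma=\beta^{1+s}\,\mathbb E(1-\beta+\beta R/\epsilon)^{-s},\qquad \xi_c=j_0J_1(j_0)=1.248\ldots$$

**Theorem 3.** *Assume (15), let $\alpha$ depend on $\kappa$, and set*
$$\alpha_c=\frac{\xi_c\,v^2}{\gamma}\cdot\frac{\kappa^s}{\log^2(1/\kappa)}.$$

*(i) Suppose $\limsup_{\kappa\to0}\alpha/\alpha_c<1$. Then, uniformly over $t$ and over all $t$-local estimators of size $K$,*
$$\liminf_{n\to\infty}\mathcal E(\widehat S)\ge2-O(\kappa^{s/2}).$$

*(ii) Suppose $\liminf_{\kappa\to0}\alpha/\alpha_c>1$. Then BP is Bayes-optimal for all sufficiently small $\kappa$. If $\theta>0$ solves $\theta=1-e^{-d\theta}$, then*
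$$\limsup_{\kappa\to0}\limsup_{t\to\infty}\limsup_{n\to\infty}\mathcal E(\widehat S^t)\le2(1-\theta)(1+d\theta)<2 .$$

The last bound is of order $de^{-d}$ for large $d$. From $1\le\mathbb EM_*^{1+s}\le e^{\mu s}$ we also get
$$\frac{\log d}{\log(d/\lambda_0)}\le s\le\frac{\log d}{\log(d/\mu)} .$$
For example, $b=100$ and $\lambda_0=1/4$, as in the first simulation of [1], give $0.53<s<0.62$.

For the proof, put $\ell=\log(1+r)\sim\log(1/\kappa)$, fix $\xi>0$, and take
$$\alpha=\frac{\xi v^2\kappa^s}{\gamma\,\ell^2}.\tag{17}$$

**Proposition 2.** *If $\xi<\xi_c$, then $\sup_t\mathbb E(\pi^t)^{1+s}=O(\kappa^{1+s})$.*

**Proposition 3.** *If $\xi>\xi_c$, then $\nu(e^{\sqrt\ell})\ge\exp(-\ell^{1/4})$ for all sufficiently small $\kappa$.*

These are proved in Appendices B–D, and Theorem 3 is deduced in Appendix E.

The idea is as follows. Give a message $x=r\pi$ the weight $x^{1+s}$ and the position $\log(1+x)/\ell\in[0,1]$. Cues inject weight at position 1. A large message is multiplied by a copy of $A$ at each step, so it drifts towards 0 while the total weight is conserved. When two large messages meet, their positions add. The rescaled weight density $w$ is stationary when $w'=-\frac12w*w$ and $w(1)=\xi$. This problem has a nonnegative solution exactly when $\xi\le\xi_c$.

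## 6 Conclusions and Future Extensions

With a fixed fraction of cues, BP is optimal for small communities at every degree, and its error exponent does not depend on the number or reliability of the cues. With a vanishing fraction of cues at fixed degree, local algorithms pass from almost total failure to optimality at $\alpha_c$.

We have not treated the critical window $\alpha/\alpha_c\to1$, or the cue threshold outside (15). The converse in Theorem 3 concerns local algorithms only, and it would be interesting to extend it to wider classes of efficient algorithms.

## Appendix A. The G-W tree and proof of Lemma 1

We use the local convergence of finite-type sparse random graphs [13, Chapter 3]. For fixed $t$, the fraction of nodes whose radius-$t$ ball, with its labels and cues, has a given isomorphism class converges in probability to the probability of that class in the G-W tree.

(a) We argue as in [1, 3]. The set $S_0=\{i:\pi_i^t>1/2\}$ has error tending to $e_t$. It is nested with $\widehat S^t$, so $|\widehat S^t\triangle S_0|=\big||S|-|S_0|\big|\le|S\triangle S_0|$.

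(b) Let $\mathcal B$ be the set of nodes at distance less than $t$ from $i$. Let $\mathcal I$ be the set of isolated uncued nodes other than $i$. Reveal $G$, $C$ and all labels outside $\mathcal B\cup\mathcal I$. This determines $m=|S\cap(\mathcal B\cup\mathcal I)|$.

Since $|S|$ is fixed, the posterior weight of $S$ is proportional to
$$\Big(\frac{p(1-q)}{q(1-p)}\Big)^{\#\{\text{edges inside }S\}}\prod_{j\in S}\phi_{c_j}\prod_{j\notin S}\chi_{c_j}.$$
If $k=|S\cap\mathcal B|$, summing over the labels in $\mathcal I$ gives a factor proportional to $\binom{|\mathcal I|}{m-k}(\phi_0/\chi_0)^{-k}$. Both $m$ and $|\mathcal I|-m$ grow linearly in $n$, and their ratio tends in probability to $\kappa\phi_0e^{-d}/((1-\kappa)\chi_0)$. As $|\mathcal B|$ is tight, the factor is asymptotically proportional to $(\kappa e^{-d}/(1-\kappa))^k$.

The ball is a tree with high probability. Summing out its labels from the leaves upwards then gives (2), started from the true labels at depth $t$. So the posterior of $\sigma_i$ given the revealed data converges in law to $\bar\pi^t$. Extra data can only lower the Bayes risk, which proves the first claim.

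The expectation in the second claim equals
$$\mathbb E(\sigma_i-\pi_i^t)^2-\mathbb E\big(\sigma_i-\mathbb P(\sigma_i=1\mid G,C)\big)^2 .$$
The first term tends to $\kappa-\mathbb E(\pi^t)^2$, and the second is at least $\kappa-\mathbb E(\bar\pi^t)^2-o(1)$.

(c) Condition on the list of types. By symmetry, the conditional mean of $\sigma_i$ equals that of the proportion of members of $S$ among the nodes with the type of $i$. By local convergence, it differs from $\pi_i^t$ by $o(1)$ in $L^1$. Hence $\mathbb E|S\cap\widehat S|=\mathbb E\sum_{i\in\widehat S}\pi_i^t+o(n)$, and the Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B. Preliminaries for Propositions 2 and 3

Assume (15) and (17). Let $\eta_*\in\mathcal M$ be $b$ times the law of $\epsilon M_*$, and write $U_*,V_*$ for $U_{\eta_*},V_{\eta_*}$. Then $M(\eta_*)$ has the law of $M_*$, and $U_*(y)=d\,V_*(y/\epsilon)$. Put
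$$z(y)=\frac{\log(1+y)}{\ell},\qquad T(x)=\frac x{1+x/r},\qquad f^\sharp(x)=(1+x/r)^{-2-s}f(T(x)),$$
and $\epsilon'=\epsilon\phi_0/((1-\kappa)\chi_0)=\epsilon(1+O(\kappa^s))$.

**The uncued term.** In (7), $H^0_\eta(y)=d\phi_0(1-y/r)V_\eta(T^{-1}(y)/\epsilon')$. The substitution $y=T(\epsilon'm)$ gives
$$\int_0^ry^{s-1}f(y)H^0_\eta(y)\,\mathrm dy=d\phi_0(\epsilon')^s\int_0^\infty m^{s-1}f^\sharp(\epsilon'm)V_\eta(m)\,\mathrm dm.\tag{18}$$
Define the positive decreasing function $h(u)=\mathbb E(1+uR)^{-2-s}$ for $u\ge0$. Since $R$ has the law of $A(1+R)$,
$$h(x/r)=\mathbb E\big[(1+Ax/r)^{-2-s}\,h(T(Ax)/r)\big].\tag{19}$$

**The cued term.** Let $\Sigma_\eta(\mathrm dy)=s(1+s)y^{s-1}H^1_\eta(y)\,\mathrm dy$ on $(0,r)$.

**Lemma 4.** *We have $|\Sigma_\eta|=O(\ell^{-2})$ uniformly in $\eta$. Suppose that $\eta$ depends on $\kappa$ and $V_\eta\to V_*$ pointwise. Then, for continuous $F$ on $[0,1]$,*
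$$\frac{\ell^2}{v^2}\int h(y/r)F(z(y))\,\Sigma_\eta(\mathrm dy)\to\xi F(1).$$
*The limit is unchanged if the integral is restricted to $y\ge e^{\sqrt\ell}$.*

*Proof.* In the variable $u=y/r$, the measure $\Sigma_\eta$ has density
$$d\alpha r^s\,s(1+s)u^{s-1}\,\mathbb E\big(\beta(1-u)M(\eta)-(1-\beta)u\big)_+ .$$
The expectation is at most 1, and $\alpha r^s=O(\ell^{-2})$. By dominated convergence, we may replace $M(\eta)$ by $M_*$ and $F(z(y))$ by $F(1)$, with or without the restriction.

The positive part then equals $(\beta M_*+1-\beta)(u_0-u)_+$, where $u_0=\beta M_*/(\beta M_*+1-\beta)$. Also,
$$\frac{\mathrm d^2}{\mathrm du^2}\big[u^{1+s}(1+uR)^{-s}\big]=s(1+s)u^{s-1}(1+uR)^{-2-s}.$$
Take $R$ independent of $M_*$. By Taylor's formula, the integral of $h$ equals
$$d\alpha r^s\,\mathbb E\big[(\beta M_*)^{1+s}(1-\beta+\beta M_*(1+R))^{-s}\big]=\alpha\kappa^{-s}\gamma=\xi v^2/\ell^2 .\qquad∎$$

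**The limit equation.** For a measure or density $w$ on $[0,1]$, set
$$\Psi w(z)=\xi+\tfrac12(w*w)\big((z,1)\big).$$

**Lemma 5.** *(a) There is a continuous $\bar w\ge\xi_c$ on $[0,1]$ with $\Psi\bar w=\bar w-(\xi_c-\xi)$.*

*(b) Suppose that a measure $w$ on $(0,1]$ is finite on each $[\delta,1]$, $\delta>0$, and satisfies $w(\mathrm dz)\ge\Psi w(z)\,\mathrm dz$. Then $\xi\le\xi_c$.*

*Proof.* For $\omega>0$, the function $w_\omega(z)=\omega J_1(\omega z)/z$ has Laplace transform $x\mapsto\sqrt{x^2+\omega^2}-x$. It follows that
$$w_\omega(z)=\frac{\omega^2}2-\frac12\int_0^zw_\omega*w_\omega.\tag{20}$$
By Gronwall's inequality, this is the only bounded solution of (20) on $[0,1]$. The first positive zero $j_1$ of $J_1$ exceeds $j_0$. So $\bar w=w_{j_0}$ is positive and decreasing on $[0,1]$, with $\bar w(1)=\xi_c$. This proves (a).

For (b), the functions $\Psi^k0$ are nonincreasing in $z$, increasing in $k$, and dominated by $w$ as measures. Their limit $u$ is therefore finite on $(0,1]$ and satisfies $u=\Psi u\ge\xi$. Since $u(1/2)\ge\frac\xi4\int_0^{1/2}u$, it is integrable, and then $u=\Psi u$ is bounded.

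Thus $u$ solves (20) for some $\omega$, so $u=w_\omega$. Positivity forces $\omega<j_1$. Since $(\omega J_1(\omega))'=\omega J_0(\omega)$, the maximum of $\omega J_1(\omega)$ on $[0,j_1]$ is attained at $j_0$. Hence $\xi=u(1)\le\xi_c$. ∎

## Appendix C. Proof of Proposition 2

Put
$$\Delta_t=(U_{\eta_t}-U_*)_+,\qquad W_t(\mathrm dy)=s(1+s)(1+y)^{s-1}\Delta_t(y)\,\mathrm dy .$$
These measures live on $[0,r]$ and increase with $t$. Also $W_0=0$, because $\eta_0$ is a point mass. Let $w_t$ be the image of $(\ell/v)W_t$ under $z$.

The function $\max(U_{\eta_t},U_*)$ is convex, equals $d-by$ for $y\le0$, and is integrable at $+\infty$. So it equals $U_{\eta_t^+}$ for some $\eta_t^+\in\mathcal M$. By (4),
$$\int(1+x)^{1+s}\,\eta_t(\mathrm dx)\le\int(1+x)^{1+s}\,\eta_*(\mathrm dx)+|W_t| .$$
Since $r=\epsilon/\kappa$, it suffices to show that $\sup_t|w_t|$ stays bounded as $\kappa\to0$. Steps 1–3 prove the following claim, and Step 4 deduces this bound.

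**Claim.** *Let $\kappa\to0$ along a sequence, with times $t=t(\kappa)$ such that $w_t$ converges weakly to a finite measure $w$ on $[0,1]$. Then $|w_{t+1}-w_t|\to0$, and $w$ has a bounded density satisfying $w\le\Psi w$ almost everywhere.*

Write $W=W_t$, so that $|W|=O(1/\ell)$.

**Step 1: a one-step inequality.** Since $(1-\kappa)\chi_0\ge1-2\kappa$ and $\mathbb EM_*^2<\infty$,
$$H^0_{\eta_*}(y)\le U_*(y)+2\kappa d\,\frac y\epsilon\,\mathbb P\Big(M_*\ge\frac y{2\epsilon}\Big)=U_*(y)+O\Big(\frac\kappa{1+y}\Big).$$
By (7) and $\eta_t\preceq\eta_t^+$, it follows that
$$\Delta_{t+1}\le\big(H^0_{\eta_t^+}-H^0_{\eta_*}\big)+H^1_{\eta_t^+}+O\big(\kappa/(1+y)\big).\tag{21}$$

Let $\partial=y\,\mathrm d/\mathrm dy$ and $\mathcal D=(1+\partial/s)(1+\partial/(1+s))$. Call a function *regular* if it and its first four $\partial$-derivatives are bounded uniformly in $\kappa$. Take a regular $f\ge0$ on $(0,r)$, and set
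$$k(y)=\Big(\frac y{1+y}\Big)^{1-s},\qquad g=(kf)^\sharp,\qquad Pf(y)=\mathbb E\,g(A(1+y)).$$
Then $g$ is regular on $(0,\infty)$, because $\partial\log T(x)=(1+x/r)^{-1}$.

Let $M_u$ interpolate from $\eta_*$ to $\eta_t^+$ as in Lemma 2. Define the measure $\Lambda_u$ by $\Lambda_u(g)=d\,\epsilon^s\,\mathbb E[M_u^{1+s}g(\epsilon M_u)]$. Then $\Lambda_0$ is the law of $A$, and $|\Lambda_u|=e^{u|W|}$ by (3) and (4).

Multiply (21) by $s(1+s)(1+y)^{s-1}f(y)$, integrate, and use (18) and (6). Replacing $\epsilon'$ by $\epsilon$ and $\phi_0$ by 1 costs $O(\kappa^s)$. We obtain
$$W_{t+1}(f)\le\Sigma_{\eta_t^+}(f)+\int_0^1\!\!\iint g(x(1+y))\,\Lambda_u(\mathrm dx)\,W(\mathrm dy)\,\mathrm du+O(\kappa^s).$$

For any regular $g$, the second derivative of $m^{1+s}g(\epsilon m)$ is $s(1+s)m^{s-1}\mathcal Dg(\epsilon m)$. So (6) also gives
$$\Lambda_u(g)=\mathbb Eg(A)+\int_0^u\!\!\iint\mathcal Dg(x(1+y))\,\Lambda_{u'}(\mathrm dx)\,W(\mathrm dy)\,\mathrm du' .$$
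This identity needs only two bounded derivatives, and $\mathcal D$ commutes with dilations. We may therefore insert it twice in the preceding inequality. The remainder is $O(\|\mathcal D^2g\|_\infty|W|^3)$, so
$$W_{t+1}(f)\le W(Pf)+\Sigma_{\eta_t^+}(f)+\frac12\iint\mathbb E\,\mathcal Dg\big(A(1+y)(1+y')\big)\,W(\mathrm dy)W(\mathrm dy')+O(\ell^{-3}).\tag{22}$$

**Step 2: the boundary layers.** Take $f=1$ in (22). Since $P1\le1$ and $W_{t+1}\ge W$,
$$|W_{t+1}-W|=O(\ell^{-2}),\qquad W(1-P1)=O(\ell^{-2}).$$
The first estimate is the first assertion of the Claim.

Fix $L>1$. For $y\le L$ we have $P1(y)\le\mathbb Ek(A(1+L))<1$. For $y\ge r/L$ we have $P1(y)\le\mathbb E(1+A/L)^{-2}<1$. Hence, for fixed $L$,
$$W\big([0,L]\cup[r/L,r]\big)=O(\ell^{-2}).\tag{23}$$

**Step 3: passage to the limit.** Let $\varphi\ge0$ be smooth on $[0,1]$, and let $F(z)=\int_0^z\varphi$. Apply (22) to the regular function $f(y)=h(y/r)F(z(y))$, and use $W_{t+1}(f)\ge W(f)$. We treat the terms in turn.

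*Drift.* Put $\tilde y=T(A(1+y))$ and $X=(1+A(1+y)/r)^{-2-s}h(\tilde y/r)\in[0,1]$. By (19), $\mathbb EX=h((1+y)/r)\le h(y/r)$. Since $k\le1$,
$$f(y)-Pf(y)\ge\mathbb E\big[X\,\big(F(z(y))-F(z(\tilde y))\big)\big].$$
Moreover,
$$\frac{1+\tilde y}{1+y}=\frac1{1+y}+\frac A{1+A(1+y)/r}\in\Big[\frac A{1+2A},\,1+A\Big].$$
As $\mathbb E|\log A|<\infty$, the function $\ell(f-Pf)$ is bounded below on $[0,r]$, uniformly in $\kappa$.

For each value of $A$, the ratio above tends to $A$ and $X$ tends to 1 as $L\to\infty$, uniformly over $L\le y\le r/L$. By dominated convergence, on this range
$$\ell(f-Pf)(y)\ge v\,\varphi(z(y))-o(1),$$
where the error vanishes as $\kappa\to0$ and then $L\to\infty$. Together with (23), this gives
$$\liminf\frac{\ell^2}{v^2}\,W(f-Pf)\ge w(\varphi).$$

*Source.* The function $V_{\eta_t^+}-V_*$ is nonnegative and 1-Lipschitz. Its integral against $s(1+s)m^{s-1}$ is $(e^{|W|}-1)\mathbb EM_*^{1+s}\to0$. So it tends to zero pointwise, and Lemma 4 gives $(\ell/v)^2\,\Sigma_{\eta_t^+}(f)\to\xi F(1)$.

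*Quadratic term.* The $\partial$-derivatives of $F(z(y))$ are $O(1/\ell)$. As $x\to\infty$ with $x/r\to0$, the other factors of $g(x)$ tend to 1 and their $\partial$-derivatives tend to 0. In addition, for a constant $C_0\ge1$ independent of $\varphi$,
$$|\mathcal Dg(x)|\le\big(C_0F(z(T(x)))+O(1/\ell)\big)(1+x/r)^{-2}.$$
Suppose that $z(y)+z(y')\to\zeta$. By bounded convergence, the integrand in (22) tends to $F(\zeta)$ if $\zeta<1$, and to 0 if $\zeta>1$. If $\zeta=1$, its limit superior is at most $C_0F(1)$.

Combining the three terms with the weak convergence of $w_t\otimes w_t$, we get
$$w(\varphi)\le\xi F(1)+\frac12\int_{[0,1)}F\,\mathrm d(w*w)+C_0F(1)\,(w*w)(\{1\}).$$
The right side is at most a constant times $\int_0^1\varphi$. So $w$ has a bounded density, and the last term vanishes. By Fubini's theorem, what remains is $w(\varphi)\le\int\varphi\,\Psi w$. This proves the Claim.

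**Step 4: a barrier.** Let $\delta=\xi_c-\xi>0$, take $\bar w$ from Lemma 5(a), and put
$$\Theta(w)=\sup_{z\in[0,1]}\big(\Psi w(z)-\bar w(z)\big).$$
Then $\Theta(0)\le-\delta$. Suppose that, along a sequence $\kappa\to0$, there is a first time $t+1$ at which
$$\Theta(w_{t+1})>-\delta/2\qquad\text{or}\qquad|w_{t+1}|>1+\textstyle\int\bar w.\tag{24}$$

Along a subsequence, $w_t$ converges weakly to some $w$. By the Claim, $w_{t+1}$ has the same limit and $w*w$ has no atoms. Therefore $\Psi w_t$ and $\Psi w_{t+1}$ converge uniformly to $\Psi w$.

Since $\Theta(w_t)\le-\delta/2$, we get $w\le\Psi w\le\bar w$. Monotonicity of $\Psi$ then gives $\Psi w\le\Psi\bar w=\bar w-\delta$. Thus $\lim\Theta(w_{t+1})\le-\delta$ and $\lim|w_{t+1}|\le\int\bar w$, contradicting (24). So for small $\kappa$, (24) never occurs and $\sup_t|w_t|\le1+\int\bar w$. ∎

## Appendix D. Proof of Proposition 3

Write $\eta=\eta_\infty$ and $Y=e^{\sqrt\ell}$. Suppose that $\nu(Y)<\exp(-\ell^{1/4})$ along a sequence $\kappa\to0$. We will deduce that $\xi\le\xi_c$.

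Let $\eta_>$ be the restriction of $\eta$ to $[Y,r]$. Its first moment is $\varpi=d\,\nu(Y)$, and its mass is at most $\varpi$.

**Step 1: comparison with $M_*$.** Let $\eta_t^\circ$ be $b$ times the law of $\epsilon M^{(t)}$. Then $\eta_0^\circ=\eta_0$ and $U_{\eta^\circ_{t+1}}(y)=d\,V_{\eta_t^\circ}(y/\epsilon)$. Put $\delta_t=\sup_y(U_{\eta_t^\circ}-U_{\eta_t})$.

For $0\le y\le\sqrt r$, (7) gives $U_{\eta_{t+1}}(y)\ge d\,V_{\eta_t}(y/\epsilon)-d(\alpha+r^{-1/2})$. For $y>\sqrt r$, (16) gives $U_{\eta^\circ_{t+1}}(y)=O(r^{-1/2})$. By (5), therefore,
$$\delta_{t+1}\le d\,\delta_t+O(\alpha+\sqrt\kappa).$$
At $t=\lfloor\sqrt\ell\rfloor$, $\delta_t$ is still at most a positive power of $\kappa$. Using $\eta\succeq\eta_t$, (5) and (16), we get, uniformly,
$$V_\eta\ge V_*-O(\mu^{\sqrt\ell/2}).\tag{25}$$

Let $M_<$ be the product defining $M(\eta)$ with the points in $[Y,r]$ omitted. Then $\mathbb E(M(\eta)-M_<)=1-e^{-\varpi}$, so
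$$\mathbb E(M_<-m)_+\ge V_*(m)-O(e^{-\ell^{1/4}}).$$

Set $L=\ell^{2/(1-s)}$ and $\widehat M=M_*\mathbf 1(M_*\le L)$. For $0\le m\le L$ we have $\mathbb E(\widehat M-m)_+\le V_*(m)-V_*(L)$. Each of the $\mathrm{Poi}(b)$ factors of $M_*$ is at least $1+\epsilon e^{-d}$, so $O(\log\ell)$ factors suffice to make $M_*\ge L+1$. Hence $V_*(L)\ge\exp(-O(\log^2\ell))$, which exceeds the error above. For small $\kappa$ we conclude that
$$\mathbb E(M_<-m)_+\ge\mathbb E(\widehat M-m)_+\qquad\text{for all }m\ge0.\tag{26}$$

**Step 2: a renewal inequality.** Let $\Omega(\mathrm dx)=x^{1+s}\eta_>(\mathrm dx)$, and let $B$ have density $s(1+s)u^{s-1}(1-u)$ on $(0,1)$. Define finite measures $W$ and $Q$ by
$$W(f)=\int\mathbb Ef(xB)\,\Omega(\mathrm dx),\qquad Q(f)=\frac12\iint\mathbb Ef(xx'B)\,\Omega(\mathrm dx)\Omega(\mathrm dx').$$
Let $\zeta$ be the image of $\frac12\eta_>\otimes\eta_>$ under multiplication. Then $W$ and $Q$ have densities $s(1+s)y^{s-1}U_{\eta_>}(y)$ and $s(1+s)y^{s-1}U_\zeta(y)$.

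In $V_\eta$, keep only the configurations with exactly one or two points in $[Y,r]$. These points are independent of $M_<$, so (26) gives
$$V_\eta(m)\ge e^{-\varpi}\,\mathbb E\big[\mathbf 1(M_*\le L)\,M_*\,(U_{\eta_>}+U_\zeta)(m/M_*)\big].$$
On $[Y,r)$ we have $U_{\eta_>}=U_\eta=H^0_\eta+H^1_\eta$. Insert the last display in (18) and substitute $m=M_*y$. The result is the inequality of measures
$$W\ge\Sigma+(W+Q)\widehat P.\tag{27}$$
Here $\Sigma$ is the restriction of $\Sigma_\eta$ to $[Y,r)$. With $A'=A\epsilon'/\epsilon$, the kernel is
$$\widehat Pf(y)=e^{-\varpi}\phi_0(\epsilon'/\epsilon)^s\,\mathbb E\big[\mathbf 1\big(A\le\epsilon L,\ T(A'y)\ge Y\big)\,f^\sharp(A'y)\big].$$

Let $N=\lceil2\ell/v\rceil$ and $\mathsf G=\sum_{j=1}^N\widehat P^j$. Iterating (27) gives
$$W\ge(\Sigma+Q)\mathsf G,\qquad NW\ge W\mathsf G.\tag{28}$$

**Step 3: the Green function.** Let $\varphi\ge0$ be continuous on $[0,1]$ and zero near 0, and let $F(z)=\int_0^z\varphi$. We claim that, uniformly over $0<y\le r$,
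$$\frac v\ell\,\mathsf G(\varphi\circ z)(y)\ge h(y/r)F(z(y))-o(1).\tag{29}$$

Let $y_0=y$ and $y_j=T(A_j'y_{j-1})$. Put $\Pi_j=A_1'\cdots A_j'$ and $R_j=\Pi_1+\dots+\Pi_j$. By induction,
$$y_j=\frac{y\,\Pi_j}{1+R_jy/r},\qquad\prod_{i=1}^j(1+A_i'y_{i-1}/r)=1+R_jy/r .$$
The deterministic prefactor in $\widehat P$ is $1+o(1/\ell)$. Markov's inequality and $\mathbb EA^{1-s}=\mu$ give $\mathbb P(\max_{j\le N}A_j>\epsilon L)=O(1/\ell)$. Also $R_N\le(1+o(1))R$.

By the strong law of large numbers, almost surely
$$z(y_j)=(z(y)-vj/\ell)_++o(1),$$
uniformly in $j\le N$ and $y\le r$. In particular, for small $\kappa$, the constraints $y_i\ge Y$ for $i\le j$ all hold whenever $\varphi(z(y_j))>0$.

So, with probability tending to one, each term $\varphi(z(y_j))$ carries weight at least $(1-o(1))(1+Ry/r)^{-2-s}$. Moreover, $\frac v\ell\sum_{j\le N}\varphi(z(y_j))=F(z(y))+o(1)$, as a Riemann sum. Taking expectations proves (29).

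**Step 4: tightness.** Fix $\delta\in(0,1/7)$. Write $W[z_1,z_2]$ for the $W$-mass of $\{y:z_1\le z(y)\le z_2\}$, and likewise for $\Omega$. We will use
$$0\le z(x)-z(xB)\le\ell^{-1}\log(1/B).\tag{30}$$

By (29) and $h(1)>0$, the kernel $\mathsf G$ gives mass $\gtrsim\ell$ to $\{\delta\le z\le2\delta\}$ from every $y$ with $3\delta/2\le z(y)\le1$. The second inequality in (28), together with (30), yields
$$W[\delta,2\delta]\gtrsim W[2\delta,1]\gtrsim\Omega[3\delta,1].$$
On the other hand, (30) gives $W[\delta,2\delta]\le\Omega[\delta,3\delta]+o(1)\,\Omega[3\delta,1]$. Hence, for small $\kappa$,
$$W[\delta,2\delta]\le2\,\Omega[\delta,3\delta].$$
If $z(x),z(x')\in[\delta,3\delta]$, then $z(xx'B)\in[3\delta/2,1]$ with probability $1-o(1)$. So the first inequality in (28) yields
$$W[\delta,2\delta]\gtrsim\ell\;\Omega[\delta,3\delta]^2 .$$
The last three displays show that $\Omega[\delta,1]=O(1/\ell)$.

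**Step 5: passage to the limit.** By Step 4, along a subsequence, the image of $(\ell/v)\Omega$ under $z$ converges vaguely on $(0,1]$ to a measure $w$ that is finite on each $[\delta,1]$. By (30), $(\ell/v)W(\varphi\circ z)\to w(\varphi)$.

Apply the first inequality in (28) to $\varphi\circ z$ and use (29). The source term is given by Lemma 4. Its hypothesis can be replaced here by (25), because only a lower bound is needed and $H^1_\eta$ increases with $V_\eta$.

In $Q$, keep only the pairs with $z(x),z(x')>\delta$ and $z(x)+z(x')<1-\delta$. They have total mass $O(\ell^{-2})$, so the error in (29) is negligible. On these pairs $h(xx'B/r)\to1$ uniformly. Letting $\kappa\to0$ and then $\delta\to0$, we get
$$w(\varphi)\ge\xi F(1)+\frac12\int_{(0,1)}F\,\mathrm d(w*w)=\int\varphi\,\Psi w .$$
Lemma 5(b) now gives $\xi\le\xi_c$. ∎

## Appendix E. Finishing the proof of Theorem 3

Since $\eta_t$ increases with $\alpha$, so does $\mathbb E(\pi^t)^2$, while $Z_\infty$ and $e_\infty$ decrease. It is therefore enough to bound these quantities under (17), with $\xi<\xi_c$ in (i) and $\xi>\xi_c$ in (ii).

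**Part (i).** By Proposition 2, $\mathbb E(\pi^t)^2/\kappa\le\mathbb E(\pi^t)^{1+s}/\kappa=O(\kappa^s)$, uniformly in $t$. Apply Lemma 1(c).

**Part (ii): optimality.** Fix $\theta'\in(0,\theta)$. The iterates of $u\mapsto1-e^{-du}$ from any positive starting point converge to $\theta$. The map multiplies small arguments by at least $(1+d)/2>1$.

By Proposition 3, $O(\ell^{1/4})$ applications of (14) therefore give $\nu(y)\ge\theta'$ at a level $y=\exp(\sqrt\ell-O(\ell^{1/4}))$, which tends to infinity. So $\liminf\nu(y)\ge\theta$ for every fixed $y$. Since $d(1-\theta)<1$, Lemma 3(b) gives (9). By Proposition 1, BP is Bayes-optimal and $\eta_\infty=\bar\eta_\infty$.

**Part (ii): the error.** Let $u_0=\mathbb P(\mathrm{Poi}(d\theta')\ge2)$ and $u_{j+1}=1-e^{-du_j}$. Choose $k$ with $u_k\ge\theta'$. We show by induction on $t$ that, for small $\kappa$,
$$\mathbb P_1\big(\bar\pi^t\ge\varrho^j(1-\sqrt\kappa)\big)\ge u_j\qquad(0\le j\le k).$$
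This is clear at $t=0$. The inductive step for $j\ge1$ follows from the first assertion of Lemma 3(a).

For $j=0$, with probability at least $u_0$ two children send messages of size at least $\varrho^k/2$. The odds at the root are then $\gtrsim\kappa r^2\gtrsim1/\kappa$, so its posterior is at least $1-\sqrt\kappa$. This completes the induction.

Letting $t\to\infty$, we obtain
$$e_\infty=\bar e_\infty=\mathbb E_1\min\Big(1,\frac{1-\bar\pi^\infty}{\bar\pi^\infty}\Big)\le1-u_0+2\sqrt\kappa .$$
As $\theta'\uparrow\theta$, the quantity $1-u_0$ tends to $(1-\theta)(1+d\theta)<1$. Lemma 1(a) completes the proof. ∎
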